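# The Price of Knockoffs in Sparse Models with Hidden Markov Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-X knockoffs obtains finite-sample error control by hiding which of two copies of each variable is real. We ask how many samples this costs. Suppose that $p$ discrete covariates follow a known stationary hidden Markov model whose probabilities are bounded below. The response depends, in an unknown way, on at most $k$ of them at uniformly random positions, where $n,k\to\infty$ and $k\log(nk)=o(p)$. Take any algorithm that lists $O(k)$ variables from $n$ samples. Assume either that it finds almost all signals, or that the response has bounded likelihood ratios. We construct a statistic with which one run of standard knockoffs, on $(1+o(1))n$ samples, recovers all but $o(k)$ of that algorithm's true discoveries. At fixed accuracy, the overhead is $O(n/\log(p/k))$ if the algorithm misses a fraction $O(1/\log(p/k))$ of the signals, and this order cannot be improved. The same holds in a two-stage study that uses only the additional samples for confirmation. There the selected set is independent of the random seed, up to $o(k)$ variables. The statistic takes exponential time, so the results concern information rather than computation.

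## 1 Introduction

A scientist who wants to know which genetic variants influence a trait has two options. She can run the best algorithm available and accept whatever errors it makes. Or she can use knockoffs (Barber and Candès, 2015; Candès et al., 2018), which controls false positives whatever the relationship between variants and trait. The second option appears to have a price. The number of variables doubles, each knockoff may be strongly correlated with its original, and the result changes with the random seed.

Ren, Wei and Candès (2020) addressed the last problem by aggregating many runs. They also proposed a multi-stage workflow, in which an exploratory study supplies candidates and conditional knockoffs confirms them on new data. They observed gains in power and left a theoretical account open. Behind this lies a more basic question: *compared with the best algorithm, valid or not, how much must a knockoff procedure lose, and how large must its confirmatory study be?* We answer it for sparse problems with hidden Markov covariates, without a parametric model for the response.

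**An overview of our contributions.** All results assume the covariate model and the random signal positions described in Section 2.

- Theorem 1 converts any selection algorithm, which we call the benchmark, into a knockoff statistic. If the benchmark finds almost all signals, the response model is arbitrary. If it finds only some, we assume bounded likelihood ratios. In sparse problems the sample size grows by a factor $1+o(1)$. The correlation between variables and knockoffs affects only the $o(1)$ term.
- Theorem 2 gives a model in which every knockoff statistic needs a relative overhead of order $1/\log(p/k)$. This matches Theorem 1.
- Corollary 2 shows that, under the same conditions, a confirmatory study of size $o(n)$ confirms almost every true candidate of an exploratory study of size $n$. Different seeds give almost the same answer, with no aggregation.

## 2 A framework for comparing knockoffs with any algorithm

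**Covariates.** We observe $N=n+m$ i.i.d. rows, collected in an $N\times p$ matrix $X$ and a vector $Y$. We write $X_A$ for the columns in $A\subset[p]$. The first $n$ rows are called exploratory. The last $m\ge1$ rows form the set $T$, and $\theta=m/N$.

Each row of $X$ follows a known hidden Markov model (HMM). A finite Markov chain $Z_1,\dots,Z_p$ emits the $j$th covariate from a law $e_j(\cdot\mid Z_j)$ on a finite alphabet. We assume that all initial, transition and emission probabilities are at least $\kappa\in(0,1/2]$. Let $\mu_j$ be the marginal law of the $j$th covariate, and let $g$ be the number of distinct laws among $\mu_1,\dots,\mu_p$. A stationary HMM has $g=1$.

**Knockoffs.** Variable $j$ is null if the response is independent of it given the other variables. Otherwise it is a signal. To build knockoffs for a set $\mathcal G\subset[p]$, we treat each row as follows (Sesia et al., 2019; Ren et al., 2020).

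1. Draw $Z$ given the covariates.
2. Draw $\tilde Z_{\mathcal G}$ from $Z$, in any way that makes the law of $(Z,\tilde Z_{\mathcal G})$ invariant under each swap $Z_j\leftrightarrow\tilde Z_j$, $j\in\mathcal G$.
3. Emit the $j$th knockoff from $e_j(\cdot\mid\tilde Z_j)$.

A *knockoff statistic* is a possibly randomized vector $W=W(X,\tilde X,Y)$ such that swapping $X_j$ and $\tilde X_j$ has, in distribution, the effect of changing the sign of $W_j$ alone. The signs of the nonzero null $W_j$ are then independent fair coins, given $|W|$ and the other signs (Candès et al., 2018). We use two filters.

- Knockoff+ selects $\{j:W_j\ge x\}$ for the smallest $x>0$ among the $|W_j|$ with $1+\#\{j:W_j\le-x\}\le q\,\#\{j:W_j\ge x\}$. It selects nothing if there is no such $x$. Its false discovery rate (FDR) is at most $q$ (Barber and Candès, 2015).
- The $v$-knockoffs filter goes through the variables by decreasing $|W_j|$ and selects those with $W_j>0$. It stops if it meets a $v$th negative sign. Its number of false discoveries is stochastically dominated by $\mathrm{NB}(v,1/2)$, so its per family error rate (PFER) is at most $v$ (Janson and Su, 2016).

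Ties are broken by index.

**Sparse models and benchmarks.** Let $F$ be a probability kernel with $k_0\le k$ arguments, each of which it depends on. The response space is any standard Borel space. Let $\pi:[k_0]\to[p]$ be a uniformly random injection, drawn once, and let

$$Y_i\mid X_i\ \sim\ F\big(\cdot\mid X_{i,\pi(1)},\dots,X_{i,\pi(k_0)}\big).$$

The set of signals is $H=\pi([k_0])$. Statements about power average over $\pi$, which prevents a benchmark from knowing the answer in advance. Error control needs no such averaging.

A *benchmark* is any measurable map $\mathcal S$ from $n$ rows to a set of at most $K$ variables, where $K\ge k$. If it is randomized, its seed is drawn once and reused in every call. Its output on the exploratory rows is denoted by $S$. We put

$$L=\log\frac{p}{gK}.$$

**Two designs.** In the *one-stage design*, $\mathcal G=[p]$ and all $N$ rows receive knockoffs. This is ordinary model-X knockoffs. In the *two-stage design*, $\mathcal G=S$, only the rows in $T$ receive knockoffs, and $W_j=0$ outside $S$. Swaps then act only on $T$, and the statistic may use the exploratory rows freely, as in the data recycling of Barber and Candès (2019).

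**Connections to prior literature.** Most power analyses of knockoffs treat linear models with particular statistics (Weinstein et al., 2017; Liu and Rigollet, 2019; Wang and Janson, 2022; Ke et al., 2024). Among these, Ke et al. find sparse linear settings in which knockoffs matches the method it is built from, and others in which it does not. Li and Fithian (2021) exhibit fixed designs in which every statistic fails. Chakraborty et al. (2026) study the cost of masking in a normal means problem. Katsevich and Ramdas (2022) and Spector and Fithian (2022) identify statistics that are optimal *among knockoff statistics*. Here the comparison is with arbitrary algorithms that see the unmasked data.

Several ingredients are borrowed. Selection frequencies over subsamples come from Meinshausen and Bühlmann (2010). Koning and van Meer (2025) use Doob martingales to turn tests into sequential tests, and Shaer et al. (2023) use betting for model-X testing. Our confirmation rule is a form of closed testing (Goeman and Solari, 2011). Evidence for every subset of the signals is the central quantity in information-theoretic support recovery (Scarlett and Cevher, 2017). Our way of sharing that evidence among signals is modeled on time sharing in multiple-access channels.

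## 3 Theoretical guarantees: matching the benchmark

We consider two cases.

**(a)** The kernel $F$ is arbitrary, and $\mathbb E|H\setminus S|\le\delta k$. Set
$$\Delta=\log(eK/k)+\delta\log(p/k).$$

**(b)** The performance of the benchmark is arbitrary, and $F(\cdot\mid x)\le B\,F(\cdot\mid x')$ for all $x,x'$, where $B\ge2$. Set
$$\Delta=\log B\cdot\log(eK/k).$$

Case (b) includes every binary trait whose conditional probabilities lie in $[1/B,1-1/B]$, with interactions of any order.

**Theorem 1.** *For each $\kappa$ and $\varepsilon\in(0,1)$ there is a constant $C=C(\kappa,\varepsilon)$ with the following property. In either design, Algorithm 1 below defines a knockoff statistic $W\in\{-1,0,1\}^p$ that uses neither $F$ nor $\pi$. Suppose that (a) or (b) holds, and that*

$$p\ge Ck\log(Nk),\qquad \frac mN\ \ge\ C\,\frac{\Delta}{L},\qquad L>0. \tag{1}$$

*Then*

$$\mathbb E\,\#\{j\in S\cap H:W_j\ne1\}\le13\varepsilon k, \tag{2}$$

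$$\mathbb E\,\#\{j:W_j=-1,\text{ or }W_j=1\text{ and }j\notin H\}\le3\varepsilon k. \tag{3}$$

The proof is in Appendix A. Since $W$ is a knockoff statistic, the filters keep their finite-sample guarantees for every response model, even when sparsity, (a), (b) or (1) fails. Inequality (2) compares sets: knockoffs finds the very signals that the benchmark finds.

**Corollary 1.** *In the setting of Theorem 1, let $\hat S$ be selected by knockoff+ at level $q\in(0,1)$, or by $v$-knockoffs with an integer $v\ge qk$. Then*

$$\mathbb E|(S\cap H)\setminus\hat S|\le\frac{16\varepsilon k+1}{q},\qquad \mathbb E|\hat S\setminus H|\le3\varepsilon k. \tag{4}$$

*In particular, fix $\kappa$ and $q$, and let $n,k\to\infty$ with*
$$K=O(k),\qquad g\le(p/k)^{1/2},\qquad k\log(nk)=o(p).$$
*If (a) holds with $\delta\to0$, or (b) holds with $\log B=o(\log(p/k))$, then both expectations in (4) are $o(k)$ for suitable $\varepsilon\to0$ and $m=o(n)$.*

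*Proof.* Let $P=\{j:W_j=1\}$, and let $N^-$ count the negative statistics. Both filters select a subset of $P$, so (3) gives the second bound.

Knockoff+ selects all of $P$ unless $|P|<(1+N^-)/q$. The $v$-knockoffs filter selects all of $P$ unless $N^-\ge v$, which has probability at most $3\varepsilon/q$. Together with (2) and (3), this gives the first bound.

In the asymptotic setting $\Delta/L\to0$. Let $\varepsilon\to0$ slowly enough, and take $m=\lceil2Cn\Delta/L\rceil$. ∎

The benchmark may be a Bayes rule, a conditional randomization test followed by a multiplicity correction, or derandomized knockoffs, provided it lists $O(k)$ variables. Under the conditions of Corollary 1, none of these saves a constant fraction of the samples relative to one run with a suitable statistic.

### 3.1 The statistic

The idea is that a benchmark must collect about $L$ nats of evidence to locate a signal, whereas the masking hides only one bit per signal. A discrete entry of $X$ carries a bounded amount of evidence, so a small random subset of the entries should suffice to pay for that bit. There are two obstacles. The benchmark's evidence may come from neighbors of a signal. Also, when signals interact, the evidence for one may vanish as soon as another is replaced by its knockoff.

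Define $\lambda(x)=1/(2+\log x)$ and

$$s=\kappa^2,\quad \lambda=\lambda(1/\kappa),\quad w=\Big\lceil\tfrac1\kappa\log\tfrac{8Nk}{\kappa}\Big\rceil,\quad t=\Big\lceil\tfrac{\varepsilon^2k}{2}\Big\rceil,\quad J=\Big\lceil\tfrac{2^{k+2}}{\varepsilon^2}\Big\rceil .$$

Let $d=\min\{k,\lfloor\delta k/\varepsilon\rfloor\}$ in case (a) and $d=0$ in case (b). With $(ep/0)^0=1$, set

$$\mathcal N=(2eK/k)^k(ep/d)^d,\qquad \Lambda=\log\big((J+1)\mathcal N/\varepsilon\big).$$

A set $A\subset[p]$ is *separated* if $|A|\le k$ and its elements are at least $w$ apart. Let $O(A)$ be the set of positions at distance at least $w$ from every element of $A$.

**Fresh entries.** We have $e_j(\cdot\mid z)\ge\kappa\mu_j$. Each emission can therefore be produced by tossing an independent coin with success probability $\kappa$. On success we draw from $\mu_j$, and otherwise from the residual law.

Let $R_{ij}=1$ if the coins for $X_{ij}$ and $\tilde X_{ij}$ both succeed. Where there is no knockoff, use a dummy second coin. The $R_{ij}$ are i.i.d. $\mathrm{Bern}(s)$, and we call entries with $R_{ij}=1$ *fresh*. The statistic draws $R$ on $T\times\mathcal G$, row by row, from its conditional law given $(X,\tilde X)$. This gives the same joint law as observing $R$.

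For $\sigma\in\{0,1\}^{\mathcal G}$, let $X^\sigma$ be $X$ with the knockoff substituted wherever $\sigma_j=1$. The next three steps are applied to $(X^\sigma,Y)$. We describe them for $\sigma=0$.

**From the benchmark to evidence.** Let $\Pi_j$ be the fraction of ordered $n$-tuples of distinct rows on which $\mathcal S$ selects $j$. Then $\sum_j\Pi_j\le K$. For a separated set $A$, put

$$h_A(X,Y)=\exp\Big(L\sum_{j\in A}\Pi_j\Big).$$

Let $f_A(X_A,X_{O(A)},Y)$ be the average of $h_A$ when the columns outside $A\cup O(A)$ are redrawn from the HMM given $X_A$ and $X_{O(A)}$. Let $\nu_A$ be the integral of $f_A$ over independent entries $X_{ij}\sim\mu_j$, for $i\in[N]$ and $j\in A$. The *evidence* for $A$ is

$$E_A=f_A/\nu_A .$$

**From evidence to bets.** Put the rows in a uniformly random order. Let $\beta_i$ be the integral of $f_A$ over the rows of $X_A$ after row $i$, divided by its integral over those rows and row $i$. Then $\prod_i\beta_i=E_A$. As a function of row $i$ of $X_A$, the factor $\beta_i$ is positive and has mean one under $\mu_A=\bigotimes_{j\in A}\mu_j$.

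In case (a), put $\beta_i'=\beta_i$. In case (b), put

$$\hat\beta_i=\min(B,c_i\beta_i),\qquad \beta_i'=1+\lambda(B)(\hat\beta_i-1),$$

where $c_i\ge1$ is chosen so that $\hat\beta_i$ has mean one. Such a $c_i$ exists by continuity.

Now factor $\beta'_i=\prod_{j\in A}b^A_{ij}$ in the same way, by integrating out the entries of row $i$ from right to left. Each *bet* $b^A_{ij}$ depends only on $Y$, on $X_{O(A)}$, and on the entries of $X_A$ up to $(i,j)$ in row-by-row order. It has mean one when $X_{ij}\sim\mu_j$. Since $\mu_j\ge\kappa$, it lies in $(0,1/\kappa]$.

For $A'\subset A$, keep only the bets on fresh entries in $T\times A'$:

$$\Gamma(A,A')=\sum_{i\in T}\sum_{j\in A'}R_{ij}\log\big(1+\lambda(b^A_{ij}-1)\big).$$

**Confirmation.** A set $A'\subset S$ is *certified* if $\Gamma(A,A')\ge\Lambda$ for some separated $A\supset A'$ with $|A\setminus S|\le d$. A set $Q\subset S$ is *confirmed* if each of its $t$-element subsets contains a certified set.

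Let $Q^\sigma$ be a largest confirmed set for $(X^\sigma,Y)$, with ties broken lexicographically. Here $S$ is also recomputed from $X^\sigma$; in the two-stage design it does not change. We identify $Q^\sigma$ with the set of columns $\{(j,\sigma_j):j\in Q^\sigma\}$, where $(j,0)$ is the original and $(j,1)$ is its knockoff.

> **Algorithm 1: A knockoff statistic from a benchmark**
>
> **Input:** $X,\tilde X,Y$; the HMM and its knockoff sampler; $\mathcal S$; $k,K,\varepsilon$; and $\delta$ or $B$.
>
> 1. Draw $R$ and the order of the rows. Set $U=\emptyset$.
> 2. For $\ell=1,\dots,J$, draw $\sigma^\ell$ uniformly from $\{0,1\}^{\mathcal G}$. If $|Q^{\sigma^\ell}\setminus U|\ge\varepsilon k$, add $Q^{\sigma^\ell}$ to $U$.
>
> **Output:** $W_j=\mathbf 1\{(j,0)\in U\}-\mathbf 1\{(j,1)\in U\}$ if $|U|\le2k$, and $W=0$ otherwise.

## 4 Theoretical guarantees: the overhead is necessary

The hidden bits do have to be paid for. Let the covariates and their knockoffs be independent fair bits, which is the HMM with one hidden state. Let $Y_i$ be the parity of the $k$ signals.

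**Theorem 2.** *In this model, the following hold for every integer $u\ge0$.*

*(i) If $n=\lceil\log_2\binom pk\rceil+u$, some benchmark with $K=k$ returns $H$ with probability at least $1-2^{-u}$.*

*(ii) Consider the one-stage design with $N\le\log_2\binom pk+k-u$. For every knockoff statistic and every $r$, the expected number of signals that have $W_j>0$ and are among the $r$ largest $|W_j|$ is at most*
$$\sqrt{rk\,(k/p+6\cdot2^{-u})}.$$

*(iii) In the two-stage design, every knockoff statistic satisfies*
$$\mathbb P\big(\#\{j\in H:W_j>0\}\ge3k/4\big)\le2^me^{-k/8}.$$

To compare the two theorems, take $p=k^2$ and $u=\lfloor k/4\rfloor$. Then $n/\log(p/k)\asymp k$ and $\delta\log(p/k)\to0$. For fixed $\varepsilon$, Theorem 1 applies with $m=O(k)$.

If instead $m\le k/10$, the $O(k)$ leading variables of any one-stage statistic include only $o(k)$ signals with positive sign. Any two-stage statistic loses at least a quarter of the signals, with probability tending to one. So the order $n/\log(p/k)$ cannot be improved in case (a), in either design.

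## 5 Application to multi-stage studies

The two-stage design is the workflow of Ren et al. (2020), with the exploratory data kept available to the statistic. It tests the same conditional hypotheses as the one-stage design. Its error guarantees hold conditionally on the exploratory data.

**Corollary 2.** *Consider the two-stage design under the conditions of Theorem 1, with either filter of Corollary 1. Put $r_0=(19\varepsilon k+1)/q$. Then*
$$\mathbb E\,|\hat S\,\triangle\,(S\cap H)|\le r_0 .$$
*Two runs on the same data differ in at most $2r_0$ variables on average. For any number of runs and any $\eta\in(0,1)$, the set of variables selected in at least a fraction $\eta$ of the runs differs from $S\cap H$ in at most $r_0/\min(\eta,1-\eta)$ variables on average.*

*Proof.* Since $\hat S\subset S$, the first claim follows from (4). The second follows from the triangle inequality. For the third, a variable misclassified by the vote is misclassified in at least a fraction $\min(\eta,1-\eta)$ of the runs. ∎

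For example, take a stationary HMM, a binary trait with conditional probabilities bounded away from 0 and 1, and $O(k)$ candidates. When $p\ge Ck\log(Nk)$ and $k$ and $p/k$ are large, $O(n/\log(p/k))$ new individuals confirm all but $\varepsilon'k$ of the true candidates on average, for any fixed $\varepsilon'>0$. This holds whichever algorithm produced the list.

## 6 Discussion

In the sparse problems studied here, finite-sample error control and near independence of the seed can both be had at no first-order cost in samples. A first-order loss observed with a particular statistic is therefore due to that statistic.

The result has clear limits. Algorithm 1 takes exponential time, and its constants are far too large to guide the size of a real study. The covariates are discrete and their marginals must repeat, since $L>0$ requires $gK<p$. We match the benchmark up to a small fraction of $k$. This suits the FDR and a PFER proportional to $k$, but it does not give power at a fixed family-wise error rate.

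**Future work.** We do not know whether Theorem 1 holds when the benchmark finds only some signals and the likelihood ratios are unbounded. It would also be useful to identify classes of models in which a polynomial-time statistic achieves the same guarantee.

## A Proofs of the main results

### A.1 Preliminaries

Let $H^\circ$ be the set of signals at distance at least $w$ from every other signal. Its subsets are separated. For large $C$, condition (1) gives $p\ge2k$, $L\ge C\log2$ and

$$\mathbb E|H\setminus H^\circ|\le 2wk^2/p\le\varepsilon k. \tag{5}$$

Also $d\log(ep/d)\le d\log(p/k)+k$. Hence, for a constant $c(\varepsilon)$,

$$\Lambda\le c(\varepsilon)\,k\Delta\ \text{ in case (a)},\qquad \Lambda\le c(\varepsilon)\,k\log(eK/k)\ \text{ in case (b)}. \tag{6}$$

The following lemmas are proved in Appendix B.

**Lemma 1.** *Let $A$ be separated. The conditional probability mass function of $(X_A,R_A)$ given $X_{O(A)}$ is within a factor 2, in both directions, of that of independent entries $X_{ij}\sim\mu_j$ and $R_{ij}\sim\mathrm{Bern}(s)$.*

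Given $\pi$ and $A\subset H^\circ$, define the *decoupled law* $\mathbb P^A$ of $(X_A,R_A,X_{O(A)},Y)$ as follows. Draw $X_{O(A)}$ from the HMM, draw $(X_A,R_A)$ independently from the product law of Lemma 1, and draw $Y$ from $F$. This is possible because $H\subset A\cup O(A)$. By Lemma 1, the true law of these variables given $\pi$ is at most $2\,\mathbb P^A$.

**Lemma 2.** *Let $c_0=\log(160/\varepsilon^2)$. With probability at least $1-\varepsilon$,*

$$\log E_A\ \ge\ L\sum_{j\in A}\Pi_j-c_0k\qquad\text{for all }A\subset H^\circ. \tag{7}$$

**Lemma 3.** *(i) If $x\ge1$ and $0<b\le x$, then*
$$\frac1{1+\lambda(x)(b-1)}\le1-\lambda(x)\log b.$$

*(ii) If $0<y_i\le1-a_i$ for $i\in[N]$, and $T$ is a uniform $m$-subset of $[N]$, then*
$$\mathbb E\prod_{i\in T}y_i\le\exp\Big(-\theta\sum_{i=1}^Na_i\Big).$$

**Lemma 4.** *Suppose that $\beta>0$ and $\hat\beta=\min(B,c\beta)$ both have mean one under $\mu$. Then $\beta/\hat\beta$ has mean at most one under every law whose density with respect to $\mu$ is at most $B$.*

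### A.2 Proof of Theorem 1

**Step 1: $W$ is a knockoff statistic.** The joint law of $(X,\tilde X,R)$ is invariant under swaps, so a swap does not change the conditional law of $R$. Suppose that we swap pair $j$ in the input and flip coordinate $j$ of every $\sigma^\ell$. The law of the $\sigma^\ell$ is unchanged, and so are the matrices $X^{\sigma^\ell}$. The set $U$ changes only by exchanging the labels $(j,0)$ and $(j,1)$. Thus $W_j$ changes sign and the other coordinates stay the same. In the two-stage design this argument is conditional on the exploratory rows.

**Step 2: confirmed sets contain few false columns.** Call $(j,0)$ a *true* column if $j\in H$, and call every other column *false*.

Condition on $\pi$, $\sigma$, the order of the rows, and the exploratory rows with any knockoffs they have. This determines the pairs $(A,A')$ allowed in the definition of a certified set. There are at most $\mathcal N$ of them, by the bound $\sum_{i\le k}\binom Ki\le(eK/k)^k$ and its analogue for $p$ and $d$.

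Suppose that all columns of $X^\sigma$ in $A'$ are false. Given $R$, the response and all other entries of $X^\sigma$, the fresh entries in $T\times A'$ are independent with laws $\mu_j$. Indeed, they are drawn without reference to the hidden states, and $Y$ depends only on true columns. Integrating them out from last to first gives $\mathbb E\,e^{\Gamma(A,A')}=1$.

Let $\mathcal E$ be the event that, for each $\sigma\in\{0,\sigma^1,\dots,\sigma^J\}$, every certified set contains a true column. By Markov's inequality and a union bound,

$$\mathbb P(\mathcal E^c)\le(J+1)\mathcal Ne^{-\Lambda}=\varepsilon .$$

On $\mathcal E$, each of these sets $Q^\sigma$ has at most $t-1<\varepsilon^2k/2$ false columns.

**Step 3: the real data have a large confirmed set.** We show that, for $\sigma=0$, there is a confirmed set $Q\subset S\cap H$ with

$$\mathbb E|(S\cap H)\setminus Q|\le6\varepsilon k. \tag{8}$$

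Relabel the rows according to their random order. Given $\pi$, the rows of $(X,R,Y)$ are i.i.d. After relabeling, the exploratory rows therefore form a uniformly random ordered $n$-tuple, independent of $(\pi,X,R,Y)$. In particular, $T$ is a uniform $m$-subset and

$$\mathbb P(j\in S\mid\pi,X,Y)=\Pi_j. \tag{9}$$

*Case (b).* Fix $\pi$ and $A\subset H^\circ$, and work under $\mathbb P^A$. Put
$$\hat E_A=\prod_{i=1}^N\hat\beta_i,\qquad G_A=\prod_{i\in T}\beta_i'.$$
Given $(X_{O(A)},Y)$, the rows of $X_A$ are independent. By Bayes' rule and (b), each has density at most $B$ with respect to $\mu_A$. We obtain three inequalities:

$$\mathbb E\big[E_A/\hat E_A\big]\le1,\qquad \mathbb E\big[\hat E_A^{\,\theta\lambda(B)}/G_A\big]\le1,\qquad \mathbb E\big[G_A^{\,s\lambda}e^{-\Gamma(A,A)}\big]\le1 .$$

The first is Lemma 4, applied row by row. The second is Lemma 3, averaging over $T$. For the third, average over the independent $R_{ij}$. By Lemma 3(i), the factor of $e^{-\Gamma(A,A)}$ belonging to $(i,j)$ has mean at most $1-s\lambda\log b^A_{ij}\le(b^A_{ij})^{-s\lambda}$.

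Apply Markov's inequality to each at level $e^{x}$, where $x=\log(6\cdot2^k/\varepsilon)$. Then return to the true law and take a union bound over $A$. With probability at least $1-\varepsilon$,

$$\Gamma(A,A)\ge\theta s\lambda\,\lambda(B)\log E_A-3x\qquad\text{for all }A\subset H^\circ. \tag{10}$$

If (7) and (10) hold, let $Q=\{j\in S\cap H^\circ:\Pi_j\ge\varepsilon\}$. Otherwise let $Q=\emptyset$. For large $C$, every $t$-subset $A$ of $Q$ has
$$\log E_A\ge\varepsilon tL-c_0k\ge\varepsilon^3kL/4.$$
Since $\lambda(B)\ge1/(4\log B)$, it follows from (1), (6) and (10) that $\Gamma(A,A)\ge\Lambda$. So $Q$ is confirmed.

By (9), the expected number of $j\in S\cap H$ with $\Pi_j<\varepsilon$ is at most $\varepsilon k$. Adding (5) and the two failure probabilities proves (8).

*Case (a).* One row may now carry evidence of order $k$, so a union bound over subsets is no longer affordable. Instead we allocate the evidence to individual signals. For $j\in A$, put
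$$\varphi_j(A)=\sum_{i=1}^N\log b^A_{ij},\qquad\text{so that}\qquad\sum_{j\in A}\varphi_j(A)=\log E_A.$$

Run the following process for times $\tau\in[0,1]$, starting from $A_0=H^\circ$. Each signal in $H^\circ$ has an account, initially zero. While $j\in A_\tau$, its account changes at rate $\varphi_j(A_\tau)$, which may be negative. When the account reaches $\varepsilon L$, the signal leaves $A_\tau$ for good and its account is frozen. The set $A_\tau$ changes at most $k$ times.

No account exceeds $\varepsilon L$, and $A_\tau\supset A_1$. So on the event (7),

$$\varepsilon Lk\ \ge\ \int_0^1\log E_{A_\tau}\,d\tau\ \ge\ L\sum_{j\in A_1}\Pi_j-c_0k .$$

For large $C$ this gives $\sum_{j\in A_1}\Pi_j\le2\varepsilon k$. The process is a function of $(\pi,X,Y)$, so (9) and Lemma 2 give

$$\mathbb E|S\cap A_1|\le3\varepsilon k. \tag{11}$$

Next, fix $\pi$ and $j\in H^\circ$. Define

$$a_i=\int_0^1\mathbf 1\{j\in A_\tau\}\log b_{ij}^{A_\tau}\,d\tau,$$

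$$y_i=\exp\Big(-\int_0^1\mathbf 1\{j\in A_\tau\}\log\big(1+\lambda(b_{ij}^{A_\tau}-1)\big)\,d\tau\Big),$$

$$\Gamma_j=\int_0^1\mathbf 1\{j\in A_\tau\}\,\Gamma(A_\tau,\{j\})\,d\tau=-\sum_{i\in T}R_{ij}\log y_i .$$

Jensen's inequality and Lemma 3(i) give $y_i\le1-\lambda a_i$. If $j\notin A_1$, then $\sum_ia_i=\varepsilon L$.

Until $j$ leaves, the process uses only sets $A$ that contain $j$. For such sets, $A\cup O(A)\subset\{j\}\cup O(\{j\})$. Hence the $a_i$, the $y_i$ and the event $\{j\notin A_1\}$ are functions of $(X_j,X_{O(\{j\})},Y)$. Under $\mathbb P^{\{j\}}$ they are independent of the $R_{ij}$ and of $T$.

Average over the $R_{ij}$ and $T$. On the event $\{j\notin A_1\}$, Lemma 3(ii) gives

$$\mathbb E_{R,T}\,e^{-\Gamma_j}=\mathbb E_T\prod_{i\in T}(1-s+sy_i)\le e^{-2\gamma},\qquad\text{where }\gamma=\theta s\lambda\varepsilon L/2 .$$

Under the true law, and for large $C$, it follows that

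$$\mathbb P(j\notin A_1,\ \Gamma_j<\gamma\mid\pi)\le2e^{-\gamma}\le\varepsilon. \tag{12}$$

If $|H\setminus S|\le d$, let $Q=\{j\in(S\cap H^\circ)\setminus A_1:\Gamma_j\ge\gamma\}$. Otherwise let $Q=\emptyset$; by Markov's inequality this happens with probability at most $\varepsilon$. For any $t$-subset $D$ of $Q$, conditions (1) and (6) give

$$\int_0^1\Gamma(A_\tau,D\cap A_\tau)\,d\tau=\sum_{j\in D}\Gamma_j\ge t\gamma\ge\Lambda .$$

So $\Gamma(A_\tau,D\cap A_\tau)\ge\Lambda$ for some $\tau$. The set $A_\tau$ is separated and $|A_\tau\setminus S|\le d$, so $D\cap A_\tau$ is certified. Thus $Q$ is confirmed. Combining (5), (11), (12) and the failure probability proves (8).

**Step 4: the search recovers this set.** On $\mathcal E$, each addition to $U$ brings at least $\varepsilon k/2$ new true columns. There are therefore at most $2/\varepsilon$ additions. It follows that $U$ has at most $\varepsilon k$ false columns, and $|U|\le2k$. Off $\mathcal E$, at most $2k$ statistics are nonzero. This proves (3).

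Let $\rho$ be a further swap vector, uniform on the null coordinates of $\mathcal G$ and zero on the signals. Swap the data by $\rho$ and add $\rho$ to each $\sigma^\ell$ modulo 2. This preserves their joint law and only relabels $U$. Therefore $|Q^0\setminus U|$ and $|Q^\rho\setminus U|$ have the same distribution.

Let $U_\ell$ be the set $U$ after $\ell$ steps. Let $u_\ell$ be the probability, over $\rho$ alone, that $|Q^\rho\setminus U_\ell|\ge\varepsilon k$. The sequence $u_\ell$ is nonincreasing. With probability at least $2^{-k}$, the vector $\sigma^{\ell+1}$ is zero on the signals, and it is then distributed as $\rho$. So step $\ell+1$ makes an addition with conditional probability at least $2^{-k}u_\ell$.

If $u_J\ge\varepsilon$, every step has conditional probability at least $\varepsilon2^{-k}$ of making an addition. Coupling with independent trials gives

$$\mathbb P(u_J\ge\varepsilon,\ \mathcal E)\le\mathbb P\big(\mathrm{Bin}(J,\varepsilon2^{-k})\le2/\varepsilon\big)\le\varepsilon .$$

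The last step is Chebyshev's inequality, since the binomial mean is at least $4/\varepsilon$. Hence
$$\mathbb P(|Q^0\setminus U|\ge\varepsilon k)=\mathbb E\,u_J\le3\varepsilon.$$

Outside an event of probability $4\varepsilon$, we thus have both $\mathcal E$ and $|Q^0\setminus U|<\varepsilon k$. Since $Q^0\subset S$ and $|Q^0|\ge|Q|$, Step 2 then gives
$$|(S\cap H)\setminus Q^0|\le|(S\cap H)\setminus Q|+\varepsilon k/2.$$
At most $\varepsilon k$ further signals are missing from $U$. At most $\varepsilon k$ more have $W_j=0$ because their knockoff is also in $U$. By (8), the left side of (2) is at most $(6+\tfrac12+1+1+4)\varepsilon k\le13\varepsilon k$. ∎

### A.3 Proof of Theorem 2

**Proof of (i).** Return any $k$-set whose parity agrees with $Y$ on all $n$ rows. Each set other than $H$ agrees with probability $2^{-n}$, and a union bound finishes the proof.

**Proof of (ii).** We use a second-moment argument of the kind familiar from Reeves et al. (2019). Swap each pair of columns independently with probability $1/2$, and call the resulting $N\times2p$ binary matrix $V$.

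The set $\vartheta$ of true columns is independent of $V$. It is uniform on the family $\Theta$ of $k$-sets with at most one column from each pair, and $|\Theta|=2^k\binom pk$. Identifying sets with their indicator vectors, we have $Y=V\vartheta$ modulo 2.

Given $(V,Y)$, the set $\vartheta$ is uniform on the solutions of this equation in $\Theta$. Let $\vartheta'$ be a second, conditionally independent, uniform solution. Given $\vartheta$, each other element of $\Theta$ is a solution with probability $2^{-N}$. These events are pairwise independent, because distinct nonzero binary vectors are linearly independent.

The number of solutions therefore has mean $z\ge2^{-N}|\Theta|\ge2^u$ and variance at most $z$. It is below $z/2$ with probability at most $4/z$. A uniform element of $\Theta$ shares on average $k^2/(2p)$ columns with $\vartheta$. Hence

$$\mathbb E|\vartheta\cap\vartheta'|\le\frac{4k}z+\frac2z\Big(k+2^{-N}|\Theta|\frac{k^2}{2p}\Big)\le6k\,2^{-u}+\frac{k^2}p .$$

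For each nonzero $W_j$ among the $r$ largest in magnitude, list the column that its sign favors. By the swap property, this list $\mathcal L$ can be generated from $(V,Y)$ and independent randomness. Put $\omega_c=\mathbb P(c\in\vartheta\mid V,Y)$. By the Cauchy–Schwarz inequality,

$$\mathbb E|\mathcal L\cap\vartheta|=\mathbb E\sum_{c\in\mathcal L}\omega_c\le\Big(r\,\mathbb E\sum_c\omega_c^2\Big)^{1/2}=\big(r\,\mathbb E|\vartheta\cap\vartheta'|\big)^{1/2}.$$

**Proof of (iii).** Condition on $H$ and the exploratory rows. The law of the remaining data has density at most $2^m$ with respect to the law in which the $m$ responses are independent fair bits. Under that law every variable is null, so the nonzero signs are independent fair coins. Hoeffding's inequality bounds the probability of the event under that law by $e^{-k/8}$. ∎

## B Proofs of auxiliary lemmas

### B.1 Proof of Lemma 1

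Put $\psi=(1-\kappa)^w/\kappa\le1/(8Nk)$. Each transition contracts total variation distance by a factor at most $1-\kappa$, and every hidden state has probability at least $\kappa$. So for $l'-l\ge w$,

$$1-\psi\le\frac{\mathbb P(Z_{l'}=z'\mid Z_l=z)}{\mathbb P(Z_{l'}=z')}\le1+\psi .$$

By Bayes' rule, the ratio $\mathbb P(Z_j=z\mid Z_{j-w},Z_{j+w})/\mathbb P(Z_j=z)$ lies between $(1-\psi)^2/(1+\psi)$ and $(1+\psi)^2/(1-\psi)$. It therefore lies in $[e^{-4\psi},e^{4\psi}]$. If an index falls outside $[p]$, we omit it and the same bounds hold.

Fix a row $i$. Given $Z_{j-w}$ and $Z_{j+w}$, the pair $(X_{ij},R_{ij})$ is independent of all entries and coins at distance at least $w$ from $j$. Conditioning on any collection of these thus changes its probabilities by a factor in $[e^{-4\psi},e^{4\psi}]$. Its unconditional law is $\mu_j\otimes\mathrm{Bern}(s)$, because $X_{ij}$ has law $\mu_j$ both marginally and given $R_{ij}=1$.

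Apply the chain rule over $j\in A$ and multiply over the rows. The total factor is at most $e^{4\psi Nk}\le e^{1/2}<2$ in either direction. ∎

### B.2 Proof of Lemma 2

Fix $\alpha\subset[k_0]$. Put $A=\pi(\alpha)$ and $O=O(A)$. Suppose that $A\subset H^\circ$. Then all columns outside $A\cup O$ are null, so $f_A=\mathbb E[h_A\mid\pi,X_A,X_O,Y]$. Hence

$$\mathbb E\big[\mathbf 1\{A\subset H^\circ\}\,h_A/f_A\big]\le1. \tag{13}$$

Next, $\mathbb E[\nu_A\mid\pi]=\mathbb E[h_A(X',Y)\mid\pi]$, where $X'$ is built as follows. We set $X'_O=X_O$, draw $X'_A$ from the product law, and draw the remaining columns from the HMM given these.

Make two changes, each of which costs a factor 2 by Lemma 1.

- Draw the columns $X_A$ that generate $Y$ from the product law.
- Draw $X'_A$ from the HMM given $X_O$.

After these changes, $X'$ follows the HMM. The response is generated by $F$, whose arguments outside $\alpha$ are read from $X'$. Each argument $a\in\alpha$ is read from an independent, unobserved column with i.i.d. entries of law $\mu_{\pi(a)}$.

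Call $\mu_j$ the *type* of position $j$. Given $\pi$ outside $\alpha$, the new law of $(X',Y)$ depends on the positions $\pi(a)$, $a\in\alpha$, only through their types $\chi=(\chi_a)$. Write $\mathbb E_\chi$ for expectation under this law, and $p_{\chi_a}$ for the number of positions of type $\chi_a$.

Each placement of $\alpha$ has conditional probability at most $(p-k)^{-|\alpha|}$. Moreover $e^{L\Pi_j}\le1+e^L\Pi_j$ and $\sum_j\Pi_j\le K$. Therefore, given $\pi$ outside $\alpha$,

$$
\begin{aligned}
\mathbb E\big[\mathbf 1\{A\subset H^\circ\}\nu_A\big]
&\le\frac{4}{(p-k)^{|\alpha|}}\sum_\chi\mathbb E_\chi\prod_{a\in\alpha}\ \sum_{j\text{ of type }\chi_a}e^{L\Pi_j(X',Y)}\\
&\le\frac{4}{(p-k)^{|\alpha|}}\sum_\chi\prod_{a\in\alpha}\big(p_{\chi_a}+Ke^L\big)\\
&=4\Big(\frac{p+gKe^L}{p-k}\Big)^{|\alpha|}\ \le\ 4\cdot4^{|\alpha|}.
\end{aligned}
\tag{14}
$$

Sum (13) and (14) over $\alpha$ and apply Markov's inequality to each sum. With probability at least $1-\varepsilon$, every $A\subset H^\circ$ satisfies
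$$h_A/f_A\le2\cdot2^k/\varepsilon\qquad\text{and}\qquad\nu_A\le8\cdot5^k/\varepsilon.$$
Then $\log E_A\ge\log h_A-\log(16\cdot10^k/\varepsilon^2)$, which implies (7). ∎

### B.3 Proof of Lemma 3

Part (i) is equivalent to
$$\log b\le\frac{b-1}{1+\lambda(x)(b-1)}.$$
For $b\le1$, this follows from $\log b\le2(b-1)/(b+1)$ and $\lambda(x)\le1/2$. For $b>1$, put $y=\log b$. Since $b-1\ge y+y^2/2$,

$$\frac1y-\frac1{b-1}\ge\frac1{2+y}\ge\lambda(x),$$

which is the required inequality.

For part (ii), Maclaurin's inequality gives

$$\mathbb E\prod_{i\in T}y_i\le\Big(\frac1N\sum_iy_i\Big)^m\le\Big(1-\frac1N\sum_ia_i\Big)^m\le\exp\Big(-\theta\sum_ia_i\Big).\qquad∎$$

### B.4 Proof of Lemma 4

We have $\beta/\hat\beta=1/c+(\beta/B-1/c)_+$. Under a law with density at most $B$, its mean is therefore at most

$$\frac1c+\frac1c\int(c\beta-B)_+\,d\mu=\frac1c+\frac1c\int(c\beta-\hat\beta)\,d\mu=\frac1c+\frac{c-1}c=1.\qquad∎$$
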